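\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{hyperref}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dm}{\mathcal{D}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}

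\title{Short Proofs for Density-Matrix Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
How much matrix analysis does a density-matrix policy need? Ho recently showed that the off-diagonal entries of such a policy matter under a relative-entropy penalty and under a quadratic reward. The central theorem is the Gibbs variational principle, which Ho obtains by citing Klein's inequality together with its equality case. We prove the principle from the spectral theorem and a single use of $\log t\le t-1$. Taking $t$ to be a square root bounds the optimality gap below by a squared distance to the optimum. So one computation gives both optimality and uniqueness. It needs no Jensen inequality, no doubly stochastic matrix, and no analysis of when equality holds. We then derive both of Ho's headline results at full strength. The inequalities involved are known. Our contribution is a shorter, self-contained route to them.
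\end{abstract}

\section{Introduction}\label{sec:intro}

In density-matrix reinforcement learning (DMRL), introduced by Ho \cite{ho}, the policy at a state is a positive semidefinite matrix of trace one. The action probabilities sit on its diagonal, and the other entries are called coherences. Ho identifies two settings in which coherences affect the outcome. In one, a penalty pulls the policy toward a reference policy that has coherences. In the other, the action is a unit vector and the reward is a quadratic form.

The analytic difficulty lies in one place. This is the Gibbs variational principle, Theorem~5.3 of \cite{ho}, which identifies the unique optimum of the entropy-regularized objective. The proof there rewrites the optimality gap as a relative entropy and quotes Klein's inequality. For a positive definite second argument, Klein's inequality with its equality case is the same statement in other notation. A complete proof must therefore include it. The standard proofs have two stages. They establish the inequality, and then they go back through the argument to find out when it is tight \cite{nc,cl18,zl}. Our proof has only the first stage.

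We regard the Gibbs principle and the two headline results together as the main theorem of \cite{ho}, and we prove all of it. The argument has three parts.

\begin{itemize}
\item \textbf{One scalar inequality gives the optimum and its uniqueness.} We handle one eigenvalue of the policy at a time. An eigenvalue is a number, so it commutes with every matrix, and the bound $\log t\le t-1$ applies directly. The resulting bounds add up to a perfect square (Theorem~\ref{thm:gibbs}).
\item \textbf{One comparison gives every low-temperature claim.} Comparing the regularized optimum with a single competitor determines its limit, whether or not the top eigenvalue of the reward is simple (Corollary~\ref{cor:prior}). No spectral gap or block estimate enters.
\item \textbf{One explicit policy gives the strict gain.} Under a quadratic reward, we merge two coupled actions into a single vector and read off the extra reward (Proposition~\ref{prop:dominance}). This replaces an existence argument about interior points of a convex set.
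\end{itemize}

Table~\ref{tab:map} matches our statements with Ho's. Sections~\ref{sec:foundations} and~\ref{sec:settings} state the results, and Section~\ref{sec:related} compares the proof with earlier ones. The appendix contains the proofs and two examples. No result of \cite{ho} and no entropy inequality is assumed.

\begin{table}[ht]
\centering\small
\caption{Where each claim of \cite{ho} is proved.}\label{tab:map}
\smallskip
\begin{tabular}{lll}
\toprule
Claim & In \cite{ho} & Here\\
\midrule
Gibbs optimum, its value, and uniqueness & Theorem 5.3 & Theorem~\ref{thm:gibbs}\\
Optimum with a reference, and its limits & Corollary 5.4 & Corollary~\ref{cor:prior}\\
Coherences pass to the optimum & Proposition 5.5 & Proposition~\ref{prop:transfer}\\
Coherences move the action probabilities & Example F.3 & Example~\ref{ex:prior}\\
Strict gain at fixed action probabilities & Proposition 5.8 & Proposition~\ref{prop:dominance}\\
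Exact margin, and when it vanishes & Proposition 5.9 & Proposition~\ref{prop:margin}\\
\bottomrule
\end{tabular}
\end{table}

\section{Background: the spectral theorem and little else}\label{sec:background}

We work at one fixed state with $k$ actions and omit the state from the notation. The standard basis is $\eb_1,\dots,\eb_k$, and $\dagger$ denotes the conjugate transpose. We write $A\preceq B$ when $B-A$ is positive semidefinite (PSD). The Frobenius norm is given by $\|A\|_F^2=\Tr(A^\dagger A)$. Logarithms are natural, and $0\log0=0$.

\begin{definition}[Density matrices and entropies]
Let $\Dm_k$ be the set of complex Hermitian PSD $k\times k$ matrices of trace one. For $\rho,\sigma\in\Dm_k$ with $\sigma$ positive definite, set
\[
S(\rho)=-\Tr(\rho\log\rho),\qquad D(\rho\Vert\sigma)=-S(\rho)-\Tr(\rho\log\sigma).
\]
These are the von Neumann entropy and the matrix relative entropy.
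\end{definition}

A Hermitian matrix can be written as $A=\sum_n a_n\vb_n\vb_n^\dagger$ in an orthonormal basis $\{\vb_n\}$, and then $f(A)=\sum_nf(a_n)\vb_n\vb_n^\dagger$. Two facts are immediate from this formula. For real functions $f_1,f_2,f$ on the spectrum of $A$ and any $k\times k$ matrix $B$,
\begin{gather}
f_1(a_n)\le f_2(a_n)\text{ for all }n\quad\Longrightarrow\quad f_1(A)\preceq f_2(A),\label{eq:order}\\
\Tr\bigl(f(A)B\bigr)=\sum_nf(a_n)\,\vb_n^\dagger B\vb_n.\label{eq:trace}
\end{gather}
They are all the matrix theory that the Gibbs principle will need. For the later corollary, note also that $\Dm_k$ is closed and bounded, hence compact. The function $S$ is continuous on it, because eigenvalues vary continuously and $t\log t$ is continuous on $[0,1]$.

\section{Foundational principles: optimality gaps and squared norms}\label{sec:foundations}

This section compares two optimality gaps with squared norms. The first belongs to the regularized objective, and the second belongs to the plain reward. Appendix~\ref{app:foundations} has the proofs.

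\begin{definition}[Free energy and Gibbs state]
Given a Hermitian reward operator $Q$ and a temperature $\tau>0$, put
\[
F_\tau(\rho)=\Tr(\rho Q)+\tau S(\rho),\qquad Z=\Tr e^{Q/\tau},\qquad G=e^{Q/\tau}/Z.
\]
The positive definite matrix $G\in\Dm_k$ is the Gibbs state of $Q$.
\end{definition}

\begin{theorem}[Gibbs variational principle, with remainder]\label{thm:gibbs}
We have $F_\tau(G)=\tau\log Z$, and every $\rho\in\Dm_k$ satisfies
\begin{equation}\label{eq:main}
F_\tau(\rho)\;\le\;\tau\log Z-\tau\,\bigl\|\sqrt\rho-\sqrt G\bigr\|_F^2 .
\end{equation}
Hence $G$ is the only maximizer of $F_\tau$ on $\Dm_k$, and the maximum is $\tau\log Z$.
\end{theorem}

The policy $\rho$ may be singular, and it need not commute with $Q$. The idea of the proof is the choice of $t$ in $\log t\le t-1$. Let $\lambda$ be an eigenvalue of $\rho$ and let $g$ be an eigenvalue of $G$. The usual choice $t=g/\lambda$ ends at the bound $\Tr G-\Tr\rho=0$. That bound has forgotten $\rho$, so uniqueness takes further work. The choice $t=\sqrt{g/\lambda}$ costs the same and ends at $2\Tr(\sqrt\rho\sqrt G)-2$. This is minus the square in~\eqref{eq:main}.

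Without the entropy term, the gap is exactly a square. This is the familiar Rayleigh bound.

\begin{lemma}[Rayleigh bound]\label{lem:rayleigh}
Let $Q$ be Hermitian with largest eigenvalue $q$. For $\rho\in\Dm_k$,
\[
q-\Tr(\rho Q)=\bigl\|\sqrt{qI-Q}\,\sqrt\rho\bigr\|_F^2 .
\]
So $\Tr(\rho Q)\le q$, with equality if and only if the range of $\rho$ lies in the top eigenspace of $Q$.
\end{lemma}

\section{Off the diagonal: the two settings}\label{sec:settings}

We now derive Ho's two results. Appendix~\ref{app:settings} has the proofs.

\subsection{A penalty toward a coherent reference}

Fix a positive definite reference policy $\sigma\in\Dm_k$, written $\rho_s^{\mathrm{ref}}$ in \cite{ho}. For a Hermitian $Q$ and $\tau>0$, define
\begin{equation}\label{eq:rhotau}
\rho_\tau=\frac{\exp(Q/\tau+\log\sigma)}{\Tr\exp(Q/\tau+\log\sigma)} .
\end{equation}
Let $V$ be a $k\times r$ matrix whose columns form an orthonormal basis of the top eigenspace of $Q$.

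\begin{corollary}[The regularized optimum and its limits]\label{cor:prior}
The matrix $\rho_\tau$ is the only maximizer of $\Tr(\rho Q)-\tau D(\rho\Vert\sigma)$ on $\Dm_k$. It tends to $\sigma$ as $\tau\to\infty$. As $\tau\to0^+$, it tends to
\begin{equation}\label{eq:omega}
\omega=\frac{Ve^{L}V^\dagger}{\Tr e^{L}},\qquad\text{where}\quad L=V^\dagger(\log\sigma)V.
\end{equation}
In particular, its weight outside the top eigenspace vanishes in this limit. If $r=1$, then $\omega$ is the projector $VV^\dagger$ for every $\sigma$. If $r>1$, then $\omega$ varies with $\sigma$.
\end{corollary}

Formula~\eqref{eq:omega} says more than Corollary~5.4 of \cite{ho}, which leaves the limit undetermined for $r>1$. The formula itself appears in work of Weis and Knauf \cite{wk}.

\begin{proposition}[Coherence transfer]\label{prop:transfer}
Suppose $Q$ is diagonal. Then $\log\rho_\tau$ and $\log\sigma$ have the same off-diagonal entries. Consequently, $\rho_\tau$ is diagonal exactly when $\sigma$ is.
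\end{proposition}

The coherences of $\sigma$ can also change the diagonal of $\rho_\tau$. Ho shows this numerically. Example~\ref{ex:prior} gives an exact formula for the same family.

\subsection{A quadratic reward on unit vectors}

In the second setting, all vectors and matrices are real.

\begin{definition}[Blended actions]
Let $O$ be a symmetric $k\times k$ matrix. A policy draws a random unit vector $\xb\in\R^k$ and has value $\E[\xb^\top O\xb]$. Its action probabilities are $p_i=\E[x_i^2]$. It is classical if $\xb$ always lies in $\{\pm\eb_1,\dots,\pm\eb_k\}$.
\end{definition}

The matrix $\rho=\E[\xb\xb^\top]$ is an average of density matrices, so it lies in $\Dm_k$. Its diagonal is $\pb=(p_i)$, and the value of the policy is $\Tr(\rho O)$ by linearity. Every real density matrix arises this way, by drawing each vector of a real orthonormal eigenbasis with probability equal to its eigenvalue. We may therefore work with real density matrices in place of policies, as Ho does. A classical policy has $\rho=\diag(\pb)$ and value $\sum_\ell p_\ell O_{\ell\ell}$.

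\begin{proposition}[Coherent dominance, with explicit gain]\label{prop:dominance}
Let $i\ne j$ and $O_{ij}\ne0$. Let $\pb$ be a probability vector with $p_i,p_j>0$. Over real $\rho\in\Dm_k$ with diagonal $\pb$,
\[
\max_\rho\Tr(\rho O)\;\ge\;\sum_\ell p_\ell O_{\ell\ell}+2\sqrt{p_ip_j}\,|O_{ij}|\;>\;\sum_\ell p_\ell O_{\ell\ell}.
\]
\end{proposition}

Proposition~5.8 of \cite{ho} is the strict inequality, under the assumption that all $k$ probabilities are positive. The last result lets the probabilities vary.

\begin{proposition}[Exact margin]\label{prop:margin}
The best value of any policy is $\lambda_{\max}(O)$. The best value of a classical policy is $\max_iO_{ii}$. Their difference is non-negative. It is zero if and only if some $i$ has $O_{ii}=\lambda_{\max}(O)$ and $O_{ij}=0$ for all $j\ne i$. It is therefore positive if every row of $O$ has a nonzero off-diagonal entry.
\end{proposition}

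\section{Related work}\label{sec:related}

The Gibbs variational principle is a standard result of quantum statistical mechanics. Table~\ref{tab:compare} lists the short proofs known to us. Each is phrased as a proof that $D(\rho\Vert G)$ is positive for $\rho\ne G$.

\begin{table}[ht]
\centering\small
\caption{What each proof needs beyond the spectral theorem.}\label{tab:compare}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{L{3.6cm}L{6.0cm}L{5.2cm}}
\toprule
Proof & For the inequality & For uniqueness\\
\midrule
Nielsen and Chuang \cite{nc}, cited by Ho & A doubly stochastic matrix, Jensen's inequality, and positivity of classical relative entropy & The equality cases of both inequalities\\
Zhang and Lai \cite[Theorem 2.1]{zl} & Jensen's inequality and the log-sum inequality & The equality cases of both inequalities\\
Klein's argument, as in \cite[Appendix A]{cl18} & A tangent-line bound, summed over pairs of spectral projections & Strict convexity, then matching the two spectral decompositions\\
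Carlen and Lieb \cite{cl14} & The Peierls--Bogoliubov and Golden--Thompson inequalities & Nothing further\\
Theorem~\ref{thm:gibbs} & $\log t\le t-1$, used once & Nothing further\\
\bottomrule
\end{tabular}
\end{table}

The closest method is Klein's. Lifting a scalar tangent-line bound to a trace inequality by evaluating it on eigenvectors is the classical technique, found for example in Ruelle \cite[Section 2.5]{ruelle}. We use that technique with a different scalar bound. The bound is also borrowed. It is the usual one-line proof that Kullback--Leibler divergence dominates squared Hellinger distance \cite[Lemma 2.4]{tsybakov}.

The closest statement is $D(\rho\Vert\sigma)\ge-2\log\Tr(\sqrt\rho\sqrt\sigma)$, which implies~\eqref{eq:main}. Carlen and Lieb \cite{cl14} prove it from the two trace inequalities in the table, and they record that it also follows from monotonicity of the R\'enyi divergences in their order. They point out that a remainder term settles the equality case. Streater's earlier remainder $\frac12\|\rho-\sigma\|_F^2$ \cite{streater} does the same. It can be obtained by adding a second-order Taylor estimate to Klein's argument. The square-root substitution produces a remainder from the first-order bound alone.

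The optimum~\eqref{eq:rhotau} is known in online learning as the matrix exponentiated gradient update \cite{trw}. Its limit~\eqref{eq:omega} is known from the theory of quantum exponential families \cite{wk,weis}, where it is computed by perturbing spectral projections. We use instead the standard argument that a vanishing penalty selects the least penalized optimizer \cite{attouch}. The matrix behind Proposition~\ref{prop:dominance} adapts the one-pair perturbation that Ho uses at the uniform diagonal \cite[Theorem 3.3]{ho}.

\section{Limitations}\label{sec:limitations}

We note three limits on what is claimed. First, the Gibbs principle already has short proofs. Against the shortest of them, our saving is one step, namely the equality analysis or the second-order estimate that replaces it. Both ingredients of our argument are standard, and we do not claim that nobody has combined them before.

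Second, the proof of Proposition~\ref{prop:margin} is Ho's Rayleigh argument in a more compact form. The proof of Proposition~\ref{prop:transfer} is likewise a condensed version of Ho's, and the first step of Corollary~\ref{cor:prior} is Ho's reduction. We include them so that both headline results are proved in full.

Third, we do not revisit the auxiliary material of \cite{ho}, such as its gradient formula, multi-step extension, trust regions, and variance reduction. The two headline results do not depend on it.

\section{Conclusion}\label{sec:conclusion}

The main results of DMRL need very little matrix analysis. Under a relative-entropy penalty, one scalar inequality shows that any policy loses at least a squared distance against the Gibbs state. Under a quadratic reward, merging two coupled actions gains $2\sqrt{p_ip_j}\,|O_{ij}|$ and leaves the action probabilities unchanged. The remaining claims follow from these two computations, the Rayleigh bound, and compactness.

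\appendix

\section*{Overview of the Appendix}

Appendix~\ref{app:proofs} proves the results in the order in which they were stated. Appendix~\ref{app:examples} works out one two-action example for each setting.

\section{Deferred proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:foundations}}\label{app:foundations}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
For every number $\lambda\ge0$,
\[
\lambda\log G-(\lambda\log\lambda)I\;\preceq\;2\sqrt\lambda\,\sqrt G-2\lambda I .
\]
Both sides vanish if $\lambda=0$. Otherwise, by~\eqref{eq:order}, it suffices to check this at each eigenvalue $g>0$ of $G$. There it reads $2\lambda\log t\le2\lambda(t-1)$ with $t=\sqrt{g/\lambda}$.

Write $\rho=\sum_n\lambda_n\vb_n\vb_n^\dagger$. Take $\lambda=\lambda_n$, apply $\vb_n^\dagger(\cdot)\vb_n$, and sum over $n$. By~\eqref{eq:trace} and $\Tr\rho=\Tr G=1$,
\[
\Tr(\rho\log G)+S(\rho)\;\le\;2\Tr\bigl(\sqrt\rho\,\sqrt G\bigr)-2\;=\;-\bigl\|\sqrt\rho-\sqrt G\bigr\|_F^2 .
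\]
The left side equals $F_\tau(\rho)/\tau-\log Z$, because $\log G=Q/\tau-(\log Z)I$. It is zero at $\rho=G$, and the right side is negative for every other $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rayleigh}]
The matrix $qI-Q$ is PSD. Let $B$ be its square root. Then $\|B\sqrt\rho\|_F^2=\Tr(\rho B^2)=q-\Tr(\rho Q)$. This vanishes exactly when the range of $\sqrt\rho$, which is the range of $\rho$, lies in $\ker B=\ker(qI-Q)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:settings}}\label{app:settings}

\begin{proof}[Proof of Corollary~\ref{cor:prior}]
\emph{The optimum.} The objective equals $\Tr\bigl(\rho(Q+\tau\log\sigma)\bigr)+\tau S(\rho)$. Theorem~\ref{thm:gibbs}, applied to $Q+\tau\log\sigma$, shows that $\rho_\tau$ is its only maximizer. Letting $\tau\to\infty$ in~\eqref{eq:rhotau} gives $\rho_\tau\to\sigma$.

\emph{The low-temperature limit.} Let $q=\lambda_{\max}(Q)$ and $d(\rho)=D(\rho\Vert\sigma)$. By Lemma~\ref{lem:rayleigh}, the policies with $\Tr(\rho Q)=q$ are the matrices $V\eta V^\dagger$ with $\eta\in\Dm_r$. The matrices $V\eta V^\dagger$ and $\eta$ have the same nonzero eigenvalues, so
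\[
-d(V\eta V^\dagger)=\Tr(\eta L)+S(\eta).
\]
Theorem~\ref{thm:gibbs}, in dimension $r$ and at temperature $1$, shows that $\omega$ is the only minimizer of $d$ among these policies. Since $\rho_\tau$ does at least as well as $\omega$ in the regularized objective,
\[
0\;\le\;q-\Tr(\rho_\tau Q)\;\le\;\tau\bigl(d(\omega)-d(\rho_\tau)\bigr).
\]
The function $d$ is continuous and bounded on $\Dm_k$. So every limit point $\rho$ of $\rho_\tau$ as $\tau\to0^+$ has $\Tr(\rho Q)=q$ and $d(\rho)\le d(\omega)$. Hence $\rho=\omega$, and compactness gives $\rho_\tau\to\omega$.

\emph{Dependence on the reference.} If $r=1$, then $L$ is a scalar and $\omega=VV^\dagger$. If $r>1$, take $\sigma$ proportional to $\exp(VKV^\dagger)$ for a Hermitian $r\times r$ matrix $K$. Then $L-K$ is a multiple of the identity, so $\omega=Ve^KV^\dagger/\Tr e^K$. The choices $K=0$ and $K=\diag(1,0,\dots,0)$ give different limits.
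\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
By~\eqref{eq:rhotau}, the difference $\log\rho_\tau-\log\sigma$ is $Q/\tau$ plus a multiple of $I$, so it is diagonal. A positive definite matrix is diagonal exactly when its logarithm is, since $\log$ and $\exp$ both preserve diagonal matrices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dominance}]
Put
\[
\ub=\sqrt{p_i}\,\eb_i+\sgn(O_{ij})\sqrt{p_j}\,\eb_j,\qquad
\rho=\ub\ub^\top+\sum_{\ell\ne i,j}p_\ell\,\eb_\ell\eb_\ell^\top .
\]
This matrix is a sum of real PSD matrices, and its diagonal is $\pb$. Its only nonzero off-diagonal entries are $\rho_{ij}=\rho_{ji}=\sgn(O_{ij})\sqrt{p_ip_j}$. So it is feasible and has value $\sum_\ell p_\ell O_{\ell\ell}+2\sqrt{p_ip_j}\,|O_{ij}|$. The maximum exists because the feasible set is compact.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
By Lemma~\ref{lem:rayleigh}, no policy exceeds $\lambda_{\max}(O)$, and a real unit top eigenvector attains it. A classical value is an average of diagonal entries, so the best one is $\max_iO_{ii}$. The two maxima agree exactly when $O_{ii}=\lambda_{\max}(O)$ for some $i$. By the same lemma at $\rho=\eb_i\eb_i^\top$, this is equivalent to $O\eb_i=\lambda_{\max}(O)\eb_i$. Reading that equation entry by entry gives the stated condition.
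\end{proof}

\section{Explicit examples}\label{app:examples}

\begin{example}[A coherence of the reference shifts the action probabilities]\label{ex:prior}
Let $Q=\diag(q_1,q_2)$ with $q_1>q_2$, and let $\sigma=\bigl(\begin{smallmatrix}1/2&c\\c&1/2\end{smallmatrix}\bigr)$ with $c$ real and $|c|<\frac12$. Put
\[
a=\frac{q_1-q_2}{2\tau},\qquad b=\artanh(2c),\qquad h=\sqrt{a^2+b^2},\qquad
H=\begin{pmatrix}a&b\\b&-a\end{pmatrix}.
\]
The matrix $\sigma$ has eigenvalues $\frac12\pm c$ on the vectors $\eb_1\pm\eb_2$. So $\log\sigma$ has equal diagonal entries and off-diagonal entry $b$. Hence $Q/\tau+\log\sigma$ differs from $H$ by a multiple of $I$. Since $H^2=h^2I$, we have $e^H=(\cosh h)I+h^{-1}(\sinh h)H$, and therefore
\[
(\rho_\tau)_{11}=\frac12+\frac a2\cdot\frac{\tanh h}{h}.
\]
The ratio $\tanh(h)/h$ is strictly decreasing for $h>0$, because $\tanh$ is strictly concave there and vanishes at $0$. So the probability of the better action falls strictly as $|c|$ grows, while the diagonal of $\sigma$ stays fixed. For $Q=\diag(1,-0.3)$ and $\tau=0.7$, the formula gives $0.865$, $0.850$, and $0.751$ at $c=0$, $0.2$, and $0.45$. These agree with Example~F.3 of \cite{ho}.
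\end{example}

\begin{example}[Merging two actions]
Let $O=\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$ and $\pb=(\frac12,\frac12)$, as in Example~F.1 of \cite{ho}. All classical policies have value $0$. The proof of Proposition~\ref{prop:dominance} produces the policy that always plays $(\eb_1+\eb_2)/\sqrt2$. Its value is $1=\lambda_{\max}(O)$, which is optimal by Proposition~\ref{prop:margin}. So the gain in Proposition~\ref{prop:dominance} cannot be increased in general.
\end{example}

\end{document}
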